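# Global Consensus of Gravity-Free Euler-Lagrange Agents on Directed Networks: Variable Damping Suffices, Constant PD Gains Need Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-independent proportional-derivative (PD) algorithms bring gravity-free Euler-Lagrange agents to consensus globally on undirected graphs. On general directed graphs they are known to do so semi-globally, with centrally designed gains. This paper shows how to remove this limitation, and determines the graphs on which constant gains cannot remove it.

We first study the variable-gain event-triggered algorithm which Liu, Ye, Qin and Yu proposed for fixed undirected graphs. We prove that it achieves global consensus, with or without a stationary leader, on every uniformly jointly rooted time-varying directed network with bounded weights. The position measurements may suffer arbitrary bounded time-varying delays. The parameters are arbitrary, and no bound on the dynamics, network or delays needs to be known. The gains converge and Zeno behaviour does not occur.

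We then study constant-gain PD algorithms, implemented continuously on a fixed graph rooted at the leader. With two or more degrees of freedom, they can be made global for every collection of agents if and only if the follower graph satisfies Kolmogorov's cycle condition. There is one open set of periodic two-degree-of-freedom inertia matrices for which every graph violating this condition, with every admissible choice of gains, has an exponentially divergent solution.

## I. Introduction

A consensus algorithm must bring a group of agents to a common state, although each agent observes only its neighbours. When the agents are mechanical systems, the Euler-Lagrange equations are the natural model. An algorithm is called *model-independent* if it uses neither these equations nor a linear parametrisation of them. The basic example combines proportional feedback of relative positions with damping.

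On an undirected graph the proportional terms act as springs. Mechanical energy is then a Lyapunov function [2], and in the absence of gravity consensus is global [3]. Delays can be tolerated if the damping is large relative to a known delay bound [4]. On a directed graph the coupling is in general not conservative, and the corresponding results are semi-global [1], [5], [6]. Their gains are computed from bounds on the dynamics, the graph and the initial conditions. Switching graphs are treated in [6] under a dwell-time condition.

Global results for directed switching networks are available by other means. These include dynamic feedback, which also handles delays [7], [8], local reference models [9], and distributed observers [10]. Such designs accommodate gravity, but each agent must know its regressor. Gain adaptation on fixed directed graphs has been studied for second-order agents with unknown inertias [11], and for Lagrangian agents with a known regressor [9].

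The event-triggered algorithms of Liu, Ye, Qin and Yu [1] display the resulting trade-off. In their first algorithm, each damping gain is the integral of the agent's squared velocity. It is global and all its parameters are arbitrary, but its analysis requires an undirected follower graph. Because variable gains are hard to analyse on directed graphs, their second algorithm uses constant gains, and is proved to be semi-global. Two questions follow. Does the first algorithm need an undirected graph? Is the semi-global nature of constant-gain results real, or an artefact of the proofs?

### A. Contributions of This Paper

We answer both questions for agents without gravitational forces, which is the class used for those two algorithms.

Theorem 1 shows that the variable-gain algorithm needs no symmetry. With its control law, gain law and trigger threshold unchanged, it is global on any directed network with bounded weights which contains a spanning tree jointly over windows of some fixed length. No dwell time is needed. All position measurements, including the agent's own, may have unknown bounded delays with no restriction on their rate of change. Each agent's own velocity must be measured without delay. To our knowledge, global convergence of this algorithm was not known even for a general fixed directed graph without delays.

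The proof does not use a Lyapunov function for the closed loop. It compares two estimates. For a gain to reach a large value $m$, the $\mathcal L_2$ norm of the disagreement must be at least of order $m^{3/2}$. The network, however, cannot produce more than an arbitrarily small multiple of $m^{3/2}$.

Theorem 2 shows that the limitation of continuously implemented constant gains is real, and identifies the graphs on which it occurs. If every follower cycle has the same weight product in both directions, all admissible gains are global. Otherwise, there is an open set of two-degree-of-freedom agents for which no admissible gains are global, even if the designer knows the model exactly. A directed ring of three identical followers is an example.

A related negative result, for PID control of a single manipulator, appears in [12]. The obstruction found here involves no integrator and is absent for a single follower. Our construction borrows from Hamiltonian dynamics the idea, due to Mather, of extracting energy by choosing an itinerary through a hyperbolic set [13], [14]. Here the agents are damped, and their itineraries must be synchronised so that they supply each other with energy.

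### B. Structure of the Rest of the Paper

Section II gives the background and states the problem. Sections III and IV treat variable and constant gains, respectively. Section V contains examples and Section VI concludes. The longer proofs are in the appendices.

## II. Background and Problem Statement

### A. Notations and Mathematical Preliminaries

The Euclidean norm and its induced matrix norm are written $|\cdot|$, and the maximum norm is $|\cdot|_\infty$. The $\mathcal L_r$ norm of a signal is $\|\cdot\|_r$. We put $t_+=\max\{t,0\}$. An $n\times n$ matrix acts on stacked vectors through its Kronecker product with the identity. We call a function *regular* if it is right-continuous and has left limits.

For continuous signals $y_i:[-h,\infty)\to\mathbb R^p$, define the disagreement

$$D_y(t)=\max\{|y_i(s)-y_j(s')| : \text{all } i,j,\ \ s,s'\in[t-h,t]\}.\tag{1}$$

**Lemma 1** (Barbalat). *A Lipschitz function in $\mathcal L_2[0,\infty)$ tends to zero.*

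### B. Graph Theory

The controlled agents are $1,\dots,n$. There may also be a leader, numbered $0$, and $N$ is the total number of nodes. The weight $a_{ij}\ge0$ is positive when there is an edge from $j$ to $i$, that is, when $i$ senses $j$. We take $a_{ii}=0$ and $a_{0j}=0$. Each edge has two delays $h_{ij}$ and $h'_{ij}$.

**Assumption 1** (Uniformly jointly rooted network). The functions $a_{ij}:[0,\infty)\to[0,\bar a]$ and $h_{ij},h'_{ij}:[0,\infty)\to[0,h]$ are regular. There are $T,a_*>0$ such that, for every $t\ge0$, the edges with $\int_t^{t+T}a_{ij}\ge a_*$ contain a directed spanning tree.

The tree may depend on $t$. If a leader is present, it is necessarily the root. We write $A=N\bar a$.

For a fixed graph with a leader, $\mathcal L_{22}$ denotes the follower block of the Laplacian. Its diagonal entries are $\sum_{j=0}^na_{ij}$ and its other entries are $-a_{ij}$.

**Lemma 2** (From [15]). *Suppose a fixed graph has a spanning tree rooted at the leader. Let $B$ be a principal submatrix of $D_1\mathcal L_{22}+D_2$, with $D_1>0$ and $D_2\ge0$ diagonal. Then all eigenvalues of $B$ have positive real parts, and $\Pi B+B^\top\Pi>0$ for some diagonal $\Pi>0$.*

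**Definition 1.** A fixed follower graph is *reversible* if every sequence of distinct followers $i_1,\dots,i_l$ satisfies

$$a_{i_1i_2}a_{i_2i_3}\cdots a_{i_li_1}=a_{i_2i_1}a_{i_3i_2}\cdots a_{i_1i_l}.\tag{2}$$

Undirected graphs and acyclic directed graphs are reversible. Multiplying the rows of $(a_{ij})$ by positive numbers does not affect (2).

**Lemma 3** (Kolmogorov's criterion [16]). *On each strongly connected component of a reversible graph there are $\pi_i>0$ such that $\pi_ia_{ij}=\pi_ja_{ji}$.*

The next lemma concerns first-order agents which slow down at unrelated rates. For $\nu_i\equiv1$ it is a form of the classical result on jointly rooted networks; see [17]. What matters here is the dependence on $m$.

**Lemma 4.** *Let Assumption 1 hold. Let $\nu_i:[0,\infty)\to[1,m]$ be nondecreasing and locally absolutely continuous. Suppose that, for almost all $t\ge0$,*

$$\dot y_i(t)=\frac1{\nu_i(t)}\sum_ja_{ij}(t)\big[y_j(t-h_{ij}(t))-y_i(t)\big]+f_i(t),\tag{3}$$

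*where $\max_i|f_i|\le\varphi_1+\varphi_2$. Then*

$$\|D_y\|_2+\|D_y\|_\infty\le c\sqrt m\,\big(D_y(0)+\|\varphi_1\|_1+\sqrt m\,\|\varphi_2\|_2\big),\tag{4}$$

*where $c$ depends only on $N,\bar a,a_*,T$ and $h$.*

*Proof.* See Appendix A. ∎

### C. Euler-Lagrange Systems

Agent $i$ has coordinates $q_i\in\mathbb R^p$, velocity $v_i=\dot q_i$ and dynamics

$$M_i(q_i)\dot v_i+C_i(q_i,v_i)v_i=\tau_i.\tag{5}$$

Here $M_i$ is continuously differentiable and $C_i$ is locally Lipschitz. The usual properties are assumed, with unknown positive constants $k_m,k_M,k_C$.

- **P1.** $M_i$ is symmetric and $k_mI\le M_i\le k_MI$.
- **P2.** $|C_i(q_i,v_i)|\le k_C|v_i|$.
- **P3.** $\dot M_i=C_i+C_i^\top$.

With $E_i=\frac12v_i^\top M_iv_i$, property P3 gives

$$\dot E_i=v_i^\top\tau_i,\qquad \frac{d}{dt}(M_iv_i)=C_i^\top v_i+\tau_i.\tag{6}$$

Every smooth, periodic, positive definite $M_i$ satisfies P1–P3 when $C_i$ is formed from its Christoffel symbols. This choice of $C_i$ is understood whenever we specify an agent by its inertia matrix.

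### D. Problem Statement

The leader, if present, has a constant position $q_0$. *Consensus* means that $q_i-q_j\to0$ and $v_i\to0$ for all nodes $i,j$. It is *global* if it holds for all initial data. When there are delays, the initial positions are $C^1$ functions on $[-h,0]$. *Zeno behaviour* means that an agent has infinitely many events in a bounded time interval.

## III. Main Result: The Variable-Gain Controller on Directed Networks

### A. Main Result

Agent $i$ measures its own velocity and the signal

$$\xi_i(t)=\sum_ja_{ij}(t)\big[q_i(t-h'_{ij}(t))-q_j(t-h_{ij}(t))\big].\tag{7}$$

The case $h'_{ij}=0$ describes communication delay. The case $h'_{ij}=h_{ij}$ describes delayed relative sensing. Define

$$z_i=\xi_i+\mu_iv_i,\qquad \dot\mu_i=\alpha_i|v_i|^2.\tag{8}$$

Let $t^i_0=0$. On $[t_k^i,t_{k+1}^i)$ put $e_i(t)=z_i(t_k^i)-z_i(t)$, and let

$$\tau_i(t)=-z_i(t^i_k),\qquad t^i_{k+1}=\inf\{t>t^i_k:\ |z_i(t^i_k)-z_i(t)|^2\ge\beta_i|v_i(t)|^2+\omega_i(t)\}.\tag{9}$$

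For a fixed graph without delays, a common $\alpha_i$ and exponential offsets $\omega_i$, this is the algorithm of [1, Section III]. Its gain law is of the classical high-gain adaptive type [18].

**Theorem 1.** *Consider agents (5) satisfying P1–P3, with or without a stationary leader, on a network satisfying Assumption 1. Choose any $\alpha_i>0$, $\beta_i\ge0$ and $\mu_i(0)\ge0$. Choose any positive, continuous, nonincreasing and integrable offsets $\omega_i$. Then, for all initial data, the algorithm (7)–(9) has the following properties.*

1. *The solution exists for all time and no agent exhibits Zeno behaviour.*
2. *Every gain $\mu_i$ converges to a finite limit.*
3. *Consensus is achieved, and $D_q,v_i\in\mathcal L_2\cap\mathcal L_\infty$.*

*Proof.* The inputs are constant between events, so the solution is constructed by solving ordinary differential equations. Right-continuity of $z_i$ gives $t^i_{k+1}>t^i_k$. Let $[0,t^*)$ be the largest interval on which the solution exists and has finitely many events in each compact subinterval. On this interval,

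$$\tau_i=-\xi_i-\mu_iv_i-e_i,\qquad |\xi_i|\le AD_q,\qquad |e_i|\le\sqrt{\beta_i}\,|v_i|+\sqrt{\omega_i}.\tag{10}$$

We may assume $h\ge1$, extending the initial functions if necessary.

*1) Boundedness.* Fix $\bar t<t^*$. In this part all signal norms are taken over $[0,\bar t]$. Let $K\ge1$ be a constant, used only in the analysis, and put

$$\nu_i=K+\mu_i,\qquad w_i=\frac{v_i}{\nu_i},\qquad m=\max_i\nu_i(\bar t),\qquad Z=1+\|D_q\|_2+\|D_q\|_\infty .$$

For negative times let $\nu_i=\nu_i(0)$. The letter $c$ denotes constants which may depend on the system and the initial data, but *not on $\bar t$ or $K$*. Since $|v_i|^2=\dot\nu_i/\alpha_i$,

$$\|v_i\|_2^2\le\frac{\mu_i(\bar t)}{\alpha_i},\qquad \int_0^{\bar t}\frac{|v_i|^2}{\nu_i}\le\frac{\ln m}{\alpha_i},\qquad \|w_i\|_2^2\le\frac1{\alpha_i}.\tag{11}$$

*Step 1: a large gain requires a large disagreement.* Integrate the energy balance in (6), and use (10) and the Cauchy-Schwarz inequality:

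$$\frac{\mu_i(\bar t)^2-\mu_i(0)^2}{2\alpha_i}=\int_0^{\bar t}\mu_i|v_i|^2\le E_i(0)+\|v_i\|_2\big(AZ+\sqrt{\beta_i}\|v_i\|_2+\|\omega_i\|_1^{1/2}\big).$$

By (11), $\mu_i(\bar t)^2\le c\big(1+\mu_i(\bar t)+Z\sqrt{\mu_i(\bar t)}\big)$. Since $Z\ge1$, this gives

$$m\le K+cZ^{2/3}.\tag{12}$$

*Step 2: the peaks of $w_i$.* A rapidly varying delay can sample a signal at its peaks. We therefore need to estimate $w^*(t)=\max_i\max_{s\in[t-h,t]}|w_i(s)|$. We claim that

$$\|w^*\|_2+\|w^*\|_\infty\le cZ^{1/3}.\tag{13}$$

Let $\psi_i=(E_i/\nu_i^2)^{3/2}$, which is bounded above and below by positive multiples of $|w_i|^3$. Because $\nu_i\ge1$ is nondecreasing, (6) and (10) give

$$\dot\psi_i\le c\,\psi_i+c\,|w_i|^2\big(D_q+\sqrt{\omega_i}\big).$$

For $J_t=[(t-2h)_+,t]$, put

$$\rho(t)=\sum_i\int_{J_t}|w_i|^2,\qquad g(t)=\max_{J_t}\big(D_q+\max_i\sqrt{\omega_i}\big).$$

If $t\ge2h$, some $s_0\in[t-2h,t-h]$ satisfies $|w_i(s_0)|^2\le\rho(t)$. Gronwall's inequality, started at $s_0$, gives $|w_i(s)|^3\le c(\rho(t)^{3/2}+\rho(t)g(t))$ for $s\in[t-h,t]$. If $t<2h$ we start at $0$ instead. In both cases,

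$$w^*(t)^2\le c\big[\mathbf 1_{\{t<2h\}}+\rho(t)+(\rho(t)g(t))^{2/3}\big].$$

By (11), $\|\rho\|_1+\|\rho\|_\infty\le c$. Consecutive windows in (1) overlap, so

$$\max_{J_t}D_q\le D_q(t)+D_q((t-h)_+)+D_q((t-2h)_+).$$

As the offsets are nonincreasing and integrable, it follows that $\|g\|_2+\|g\|_\infty\le cZ$. This gives the $\mathcal L_\infty$ bound in (13). The $\mathcal L_2$ bound follows from Hölder's inequality, $\int(\rho g)^{2/3}\le\|\rho\|_1^{2/3}\|g\|_2^{2/3}$.

*Step 3: reduction to first-order agents.* Put $y_i=q_i+M_iw_i$, the substitution familiar from the overdamped limit in mechanics. For a leader put $y_0=q_0$, $\nu_0=1$ and $M_0w_0=0$. By (6) and (10), the signals $y_i$ satisfy (3) on $[0,\bar t]$, with $f_0=0$ and

$$\begin{aligned}f_i={}&\frac{C_i^\top v_i-\dot\nu_iM_iw_i}{\nu_i}+Kw_i-\frac{e_i}{\nu_i}+\frac1{\nu_i}\sum_ja_{ij}\big[q_i(t)-q_i(t-h'_{ij})\big]\\&+\frac1{\nu_i}\sum_ja_{ij}\big[(M_iw_i)(t)-(M_jw_j)(t-h_{ij})\big].\end{aligned}\tag{14}$$

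We estimate the five terms using (10), (11) and (13).

- The first is at most $c(1+w^*)|v_i|^2/\nu_i$. Its $\mathcal L_1$ norm is at most $cZ^{1/3}\ln m$.
- The second and third have $\mathcal L_2$ norm at most $cK$.
- The fourth is at most $A\int_{t-h}^t|w_i|$, because $\nu_i$ is nondecreasing. Its $\mathcal L_2$ norm is at most $c$.
- The fifth is at most $cw^*/K$. Its $\mathcal L_2$ norm is at most $cZ^{1/3}/K$.

Continue (3) beyond $\bar t$ with $f_i=0$ and constant $\nu_i$, and apply Lemma 4. Since $D_y(0)\le c$ and $D_q\le D_y+2k_Mw^*$, we obtain

$$Z\le c\Big[\sqrt m\,(1+\ln m)Z^{1/3}+Km+\frac{mZ^{1/3}}K\Big].$$

*Step 4: comparison of the estimates.* Substituting (12) gives

$$Z\le\frac{c_*}KZ+C_K\,Z^{2/3}(1+\ln Z).\tag{15}$$

Here $c_*$ is independent of $K$ and $\bar t$, and $C_K$ is independent of $\bar t$. Choose $K=\max\{1,2c_*\}$. Then (15) bounds $Z$ independently of $\bar t$. By (11)–(13), the gains are bounded, and $D_q,v_i\in\mathcal L_2\cap\mathcal L_\infty$ on $[0,t^*)$. By (5) and (10), $\dot v_i$ is also bounded.

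*2) Absence of Zeno behaviour.* Suppose $t^*<\infty$. The signals $q_i,v_i,\mu_i$ have bounded derivatives, so they have limits at $t^*$. The weights and delays are regular, so $z_i$ has a left limit at $t^*$. On the other hand, (9) and right-continuity give

$$|z_i(t^i_{k+1})-z_i(t^i_k)|^2\ge\omega_i(t^*)>0$$

whenever $t^i_{k+1}<t^*$. Hence events cannot accumulate at $t^*$. The solution can then be continued past $t^*$, which is a contradiction. Thus $t^*=\infty$.

*3) Convergence.* The gains are monotone and bounded, so they converge. The functions $D_q$ and $v_i$ are Lipschitz and square integrable. They tend to zero by Lemma 1. ∎

### B. Discussion

Holding a sample is a time-varying delay. Theorem 1 therefore also removes the need for continuous sensing of neighbours, one of the directions for future work in [1].

**Corollary 1.** *Let the graph be fixed and contain a directed spanning tree. Suppose each relative position is sampled at its own instants, which have bounded gaps and do not accumulate, and is held between samples. If each agent monitors its own velocity continuously, the conclusions of Theorem 1 hold for the same agents and parameters.*

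*Proof.* Take $h_{ij}(t)=h'_{ij}(t)$ equal to the age of the latest sample. ∎

**Remark 1.** The stability argument uses the trigger only through (10). It therefore also covers the continuous implementation $e_i\equiv0$. A known continuous gravity vector can be compensated in the usual way in that implementation, but unknown gravity is not covered.

**Remark 2.** Theorem 1 gives neither a convergence rate nor a uniform lower bound on inter-event times. Without a leader it asserts that relative positions and velocities vanish, but not that the common position has a limit.

## IV. Constant-Gain Controllers on Directed Networks

In this section the graph is fixed, has no delays, and contains a spanning tree rooted at the leader.

### A. Main Result

Consider the continuously implemented algorithm

$$\tau_i=-k_i\sum_{j=0}^na_{ij}\big[(q_i-q_j)+b(v_i-v_j)\big]-\mu_iv_i.\tag{16}$$

The constant gains are *admissible* if $k_i>0$, $b\ge0$ and $\mu_i\ge0$, and if either $b>0$ or all $\mu_i>0$. For $b=0$, (16) is proportional plus damping control, and includes (8) with frozen gains. For $k_i=1$ and $\mu_i=0$, it is the continuous form of the second algorithm of [1].

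**Theorem 2.** *Consider (5) and (16) on a fixed graph with a spanning tree rooted at a stationary leader.*

1. *If the follower graph is reversible, consensus is global for all agents satisfying P1–P3 and all admissible gains.*
2. *For $p=2$, there is a nonempty $C^2$-open set $\mathcal M$ of smooth $2\pi$-periodic inertia matrices, independent of the graph and the gains, with the following property. If the follower graph is not reversible and $M_1,\dots,M_n\in\mathcal M$, then for every $q_0$ and all admissible gains there is a solution along which $\max_i|q_i(t)-q_0|$ grows exponentially.*

*Proof.* See Appendix B. ∎

**Corollary 2.** *In the setting of Theorem 2, fix the graph and any $p\ge2$. The following are equivalent.*

- *The follower graph is reversible.*
- *All admissible gains give global consensus for all agents satisfying P1–P3.*
- *For each collection of such agents, some admissible gains give global consensus.*

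*Proof.* For $p>2$, apply the second part of Theorem 2 to $\operatorname{diag}(M_i,I_{p-2})$. The additional coordinates decouple. ∎

**Remark 3.** The mechanism is as follows. On a non-reversible graph there is an outward spiral motion of the formation along which the proportional forces do positive work on every agent. A fast agent with inertia in $\mathcal M$ can follow any sufficiently slow path to within a bounded distance, the path being encoded in its initial condition. Along the spiral, the work done replaces the energy lost to damping, so the agents never slow down.

**Remark 4.** Being open, $\mathcal M$ contains matrices whose entries are trigonometric polynomials. We do not claim that it contains the inertia matrix of a serial manipulator. The divergent solutions start far from consensus, which is consistent with the semi-global results. We do not claim that they form a set of positive measure.

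## V. Examples

**Example 1.** Take three followers with $a_{10}=a_{12}=a_{23}=a_{31}=1$ and all other weights zero. Give them a common inertia matrix in $\mathcal M$. The two sides of (2) are $1$ and $0$, so every admissible law (16) has a divergent solution. On the same network, (7)–(9) converges from every initial condition. It still does so if the four edges are activated periodically, one at a time, with bounded delays.

**Example 2.** In the directed graph of [1, Simulation 2], the only follower cycle has length two. This graph is reversible, so (16) is global on it for all admissible gains.

## VI. Conclusions

For gravity-free Euler-Lagrange agents with at least two degrees of freedom, constant-gain PD control is global for all agents exactly on reversible follower graphs. One variable damping gain per agent removes this restriction. It also tolerates joint connectivity, bounded position delays and arbitrarily large trigger thresholds, without any centralised design. Natural further questions are whether divergence under constant gains can occur on a set of positive measure, and whether Theorem 1 extends to unknown gravity by adding integral action.

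## Appendix A: Proofs for Section II

### A. Proof of Lemma 4

Put $H=N(T+h)$, $T_m=3NHm$ and $F=\max_i|f_i|$. We show that there is $\vartheta\in(0,1)$, depending only on $N,\bar a,a_*,T,h$, such that for $t'\ge t\ge0$,

$$D_y(t')\le D_y(t)+2\int_t^{t'}F,\qquad D_y(t+T_m)\le(1-\vartheta)D_y(t)+2\int_t^{t+T_m}F.\tag{17}$$

By projecting onto unit vectors, it suffices to take $p=1$.

Since the weights are nonnegative, (3) obeys the maximum principle: if all $y_i\le \bar y$ on $[t-h,t]$, then $y_i(t')\le \bar y+\int_t^{t'}F$. The same holds for $-y_i$, and this gives the first inequality. It also bounds the response to $f$ from zero history by $\int F$. By superposition, it remains to prove the second inequality for $f=0$.

We take $t=0$, and may assume $D_y(0)>0$. Rescale affinely so that the initial history has minimum $\iota$ and maximum $1-\iota$, where $0<\iota<1/2$. Then $y_i\in[\iota,1-\iota]$ for all time. Since $\dot y_i\ge-Ay_i$, over a time at most $H$ the signal $y_i$ retains at least the fraction $\kappa=e^{-AH}$ of its value. The same is true of $1-y_i$.

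Write $y_j^{d}=y_j(t-h_{ij}(t))$, and define

$$W=\sum_i\nu_i\big(\sqrt{y_i}+\sqrt{1-y_i}\big),\qquad J=\sum_{i,j}a_{ij}\Big(\frac{y_j^{d}}{\sqrt{y_i}}+\frac{1-y_j^{d}}{\sqrt{1-y_i}}\Big).$$

The factors $\nu_i$ cancel the rates in (3), and $\dot\nu_i\ge0$. Hence

$$0\le W\le2Nm,\qquad \dot W\ge\tfrac12J-NA.\tag{18}$$

Put $B_0=2(NAH+1)$. On any block of length $H$ with $\int J>B_0$, the function $W$ increases by more than one. Thus one of the first $\lceil2Nm\rceil$ blocks, say $[t_0,t_0+H]\subset[0,T_m]$, has $\int J\le B_0$.

Let $t_r=t_0+r(T+h)$, $\vartheta_0=\kappa/2$ and $\vartheta_{r+1}=\min\{\vartheta_r,\kappa(a_*\vartheta_r/B_0)^2\}$. Define

$$\mathcal P_r=\{i:y_i\ge\vartheta_r\text{ on }[t_r,t_0+H]\},\qquad \mathcal Q_r=\{i:1-y_i\ge\vartheta_r\text{ on }[t_r,t_0+H]\}.$$

These sets increase with $r$, and $\mathcal P_0\cup\mathcal Q_0$ contains every node.

Suppose that $r<N-1$ and that neither set contains every node. The root of the spanning tree for $[t_r+h,t_{r+1}]$ lies in one of them, say $\mathcal P_r$. The tree then has an edge from some $j\in\mathcal P_r$ to some $i\notin\mathcal P_r$. On this interval $y_j^d\ge\vartheta_r$, so

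$$B_0\ge a_*\vartheta_r\Big/\max_{[t_r+h,\,t_{r+1}]}\sqrt{y_i}.$$

It follows that $i\in\mathcal P_{r+1}$. Thus $|\mathcal P_r|+|\mathcal Q_r|$, which starts at $N$ or more, increases until one set contains every node. This happens by $r=N-1$.

Put $\vartheta=\vartheta_{N-1}$. Throughout a window of length $h$, either all $y_i\ge\vartheta$ or all $y_i\le1-\vartheta$. By the maximum principle, $D_y(T_m)\le1-\vartheta$. Since $D_y(0)=1-2\iota$, letting $\iota\to0$ proves (17).

Finally, let $F_k$ be the integral of $F$ over $[kT_m,(k+1)T_m]$. Then

$$\|(F_k)\|_{\ell_2}\le\|\varphi_1\|_1+\sqrt{T_m}\,\|\varphi_2\|_2 .$$

By (17), the sequence $D_y(kT_m)$ has $\ell_2$ norm at most $(D_y(0)+2\|(F_k)\|_{\ell_2})/\vartheta$. On the $k$th interval, $D_y\le D_y(kT_m)+2F_k$. These bounds give (4). ∎

## Appendix B: Proofs for Section IV

We absorb $k_i$ into $a_{ij}$ and put $u_i=q_i-q_0$. For a strongly connected component of the follower graph, let $L$ be the corresponding principal submatrix of $\mathcal L_{22}$, and let $B=bL+\operatorname{diag}(\mu_i)$. All closed-loop solutions exist for all time, because $\sum_i(E_i+|u_i|^2)$ grows at most exponentially by (6).

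### A. Proof of the First Part of Theorem 2

This is the energy argument of [2], [3], applied to one component at a time. Order the components so that each senses only itself, earlier components and the leader. Suppose that the errors and velocities of the earlier components are in $\mathcal L_2\cap\mathcal L_\infty$. The current component obeys

$$M\dot v+Cv+Lu+Bv=d,\qquad d\in\mathcal L_2\cap\mathcal L_\infty .$$

With $\Pi=\operatorname{diag}(\pi_i)$ from Lemma 3, the matrices $\Pi L$ and $\Pi B$ are symmetric. They are positive definite by Lemma 2 and admissibility. The function $V=\frac12v^\top\Pi Mv+\frac12u^\top\Pi Lu$ therefore satisfies $\dot V\le-c_1|v|^2+c_2|d|^2$, with $c_1>0$. So $u$ and $v$ are bounded and $v\in\mathcal L_2$.

Using (6) and the boundedness of $u$, there is $c_3>0$ such that

$$\frac d{dt}(u^\top\Pi Mv)\le-c_3|u|^2+c_4(|v|^2+|d|^2).$$

Hence $u\in\mathcal L_2$. As $\dot u$ and $\dot v$ are bounded, Lemma 1 completes the induction. ∎

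### B. A Spiral Which Supplies Power to Every Agent

We identify $\mathbb R^2$ with $\mathbb C$. The next lemma is analogous to finding an improvement cycle in a game which has no potential [19].

**Lemma 5.** *If a strongly connected component is not reversible, there are a complex vector $r$ and a number $\sigma\in(0,1]$ such that, for every $i$ in the component,*

$$P_i:=-\operatorname{Re}\big[\,\overline{(\sigma+\mathrm i)r_i}\,(Lr)_i\big]>0.\tag{19}$$

*Proof.* By continuity it suffices to treat $\sigma=0$, for which $P_i=\sum_ja_{ij}\operatorname{Im}(\bar r_ir_j)$.

Take a shortest cycle violating (2). Label it $1,\dots,l$, with indices modulo $l$, so that $\prod a_{i,i+1}>\prod a_{i,i-1}$. Necessarily $l\ge3$.

This cycle has no chord. Indeed, suppose $a_{jk}>0$ for two non-consecutive nodes. Let $F_1,G_1$ be the forward and backward weight products along the arc from $k$ to $j$. Let $F_2,G_2$ be those along the arc from $j$ to $k$. Minimality gives $F_1a_{jk}=G_1a_{kj}$ and $F_2a_{kj}=G_2a_{jk}$. The first equation forces $a_{kj}>0$. Multiplying the two gives $F_1F_2=G_1G_2$, a contradiction.

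Choose $\eta>0$ with $\prod_i(a_{i,i-1}/a_{i,i+1}+\eta)=1$. Then there are $J_i>0$ satisfying $J_i=(a_{i,i-1}/a_{i,i+1}+\eta)J_{i-1}$ around the cycle.

We next arrange that $\operatorname{Im}(\bar r_ir_{i+1})=J_i$. Give $r_1,\dots,r_{l-1}$ strictly increasing arguments in $(0,\pi)$, and choose their moduli successively. The two remaining equations determine $r_l$, since $r_1$ and $r_{l-1}$ are independent over $\mathbb R$. Set the other entries of $r$ to zero. On the cycle,

$$P_i=a_{i,i+1}J_i-a_{i,i-1}J_{i-1}>0.$$

Now suppose that $P_i>0$ on a nonempty proper subset $\mathcal S$ of the component, and that $r$ vanishes elsewhere. Some $j\notin\mathcal S$ senses a node of $\mathcal S$. After a small perturbation of $r$ on $\mathcal S$, we have $F=\sum_ka_{jk}r_k\ne0$. Put $r_j=-\mathrm i\epsilon F$. Then $P_j=\epsilon|F|^2>0$, and the earlier inequalities persist for small $\epsilon>0$. Repeating this step exhausts the component. ∎

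### C. Inertia Matrices With Prescribable Free Motions

We regard an inertia matrix as a Riemannian metric on $\mathbb R^2$, so that free motions are geodesics. A *route* is a sequence $d=(d_1,d_2,\dots)$ in $\{-1,0,1\}^2$.

**Lemma 6.** *There are a nonempty $C^2$-open set $\mathcal M$ of smooth $2\pi$-periodic inertia matrices and a number $\ell\ge2\pi$ with the following property. For each $M\in\mathcal M$ there is $K_0$ such that every route $d$ has a unit-speed geodesic $\gamma_d:[0,\infty)\to\mathbb R^2$ and marks $0=\chi_0<\chi_1<\cdots$ satisfying:*

- *(a) The Gauss curvature along $\gamma_d$ lies in $[-1.01,-0.99]$.*
- *(b) The mark $\chi_k$ depends only on $d_1,\dots,d_k$. Moreover, $1\le\chi_{k+1}-\chi_k\le K_0$ and $|\gamma_d(\chi_k)-\ell(d_1+\dots+d_k)|\le K_0$.*
- *(c) If $d$ and $\bar d$ agree in their first $k$ entries, then for $0\le x\le\chi_k$,*

$$|\gamma_d(x)-\gamma_{\bar d}(x)|+|\gamma'_d(x)-\gamma'_{\bar d}(x)|\le K_0e^{-(\chi_k-x)/2}.$$

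*Proof.* Let $\mathcal T$ be the torus $\mathbb R^2/2\pi\mathbb Z^2$ with one point removed. It carries a complete metric $\mathbf g_0$ of curvature $-1$ whose end is a funnel. To obtain one, glue two equal boundary geodesics of a hyperbolic pair of pants, and attach a funnel to the third.

The fundamental group of $\mathcal T$ is free on the two standard loops $g_1,g_2$. Let $X$ be the universal cover, with base point $o$. The covering factors through a map $\Phi:X\to\mathbb R^2$, under which $g_j$ acts as translation by $2\pi$ in the $j$th coordinate.

The convex core of $\mathcal T$ is compact. By the Švarc-Milnor lemma, $g\mapsto go$ is therefore a quasi-isometric embedding of the free group [20]. So the orbit points of the prefixes of any reduced word form a quasi-geodesic, with uniform constants.

Call a smooth metric $\mathbf g$ on $\mathcal T$ *near* if $\mathbf g_0/4\le\mathbf g\le4\mathbf g_0$ and its curvature lies in $[-1.01,-0.99]$. The quasi-geodesic and hyperbolicity constants of $X$ are uniform over near metrics. The Morse lemma [20, Ch. III.H] states that a quasi-geodesic segment or ray lies within Hausdorff distance $K_1$ of the geodesic with the same ends, where $K_1$ depends only on those constants. Hence the geodesic ray from $o$ associated with any infinite reduced word projects into the closed $\mathbf g_0$-ball $\mathcal B$ of radius $2K_1$ about the base point.

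Choose a smooth metric $M_0$ on the whole torus which equals $\mathbf g_0$ on a neighbourhood of $\mathcal B$. Fix a cut-off function $\psi$ which is compactly supported in that neighbourhood and equals one near $\mathcal B$. If $M$ is sufficiently $C^2$-close to $M_0$, then $\mathbf g=\mathbf g_0+\psi(M-M_0)$ is near, and it equals $M$ near $\mathcal B$. Let $\mathcal M$ be such an open neighbourhood of $M_0$. For $M\in\mathcal M$, the map $\Phi$ sends the rays above, formed for $\mathbf g$, to geodesics of $M$ which satisfy (a).

For $(j,k)\in\{-1,0,1\}^2$ define the word

$$\mathsf W(j,k)=\big(g_1\,g_2^{2+k}\,g_1^{j-2}\,g_2^{-2}\,g_1\big)^{N_0}.$$

Its exponent sums are $N_0(j,k)$, and every concatenation of such words is reduced. For a route $d$, let $\tilde\gamma_d$ be the ray of $\mathsf W(d_1)\mathsf W(d_2)\cdots$. Put

$$\gamma_d=\Phi\circ\tilde\gamma_d,\qquad o_k=\mathsf W(d_1)\cdots\mathsf W(d_k)o,\qquad \chi_k=\operatorname{dist}(o,o_k),\qquad \ell=2\pi N_0 .$$

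The point $o_k$ is within $K_1$ of the segment from $o$ to $o_{k+1}$. Thus $\chi_{k+1}-\chi_k\ge\operatorname{dist}(o_k,o_{k+1})-2K_1\ge1$ once $N_0$ is large. These differences are bounded above because there are only nine words. Also $\operatorname{dist}(\tilde\gamma_d(\chi_k),o_k)\le2K_1$, and the derivative of $\Phi$ is bounded within any fixed distance of the orbit of $o$. This proves (b).

If two routes share $k$ entries, their rays are within $4K_1$ of each other at $\chi_k$. Comparison with the plane of curvature $-1/4$ bounds their distance at $x\le\chi_k$ by a constant times $e^{-(\chi_k-x)/2}$. With a larger constant, this remains true up to $\chi_k+1$.

The difference $\Delta=\gamma_d-\gamma_{\bar d}$ satisfies $|\Delta''|\le C(|\Delta|+|\Delta'|)$, since both curves solve the same smooth periodic geodesic equation at unit speed. Hence $|\Delta'(x)|\le C'\max_{[x,x+1]}|\Delta|$. This proves (c). ∎

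### D. Proof of the Second Part of Theorem 2

A cycle violating (2) lies in one strongly connected component. Start every agent which cannot be reached from this component at rest at $q_0$. These agents stay there, and they include all followers outside the component which it senses. The component therefore obeys

$$M\dot v+Cv=\tau=-Lu-Bv .$$

We consider only this component, and relabel its agents $1,\dots,n$. Take $r,\sigma,P_i$ from Lemma 5, and a constant $K_0$ from Lemma 6 which is valid for all $M_i$.

*Part 1: Choice of constants.* Write $|v_i|_M=(v_i^\top M_iv_i)^{1/2}$. By Lemma 2 (or directly, if $b=0$), there are positive constants $\pi_i,c_B,C_B$ such that

$$\sum_i\pi_iv_i^\top(Bv)_i\ge c_B\sum_i\pi_i|v_i|_M^2,\qquad |v_i^\top(Bv)_i|\le C_B|v_i|_M\max_j|v_j|_M.\tag{20}$$

Choose the following constants, in order:

- $\Xi>\max\{\sum_i\pi_i,\ \sum_i\pi_iP_i/c_B\}$ and $\zeta_+=(2\Xi/\min_i\pi_i)^{1/2}$;
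- $\zeta_-\in(0,1/4)$ with $3C_B\zeta_+\zeta_-+9\zeta_-^2<\min_iP_i$;
- $\Lambda=2(K_0+2)/\zeta_-$, and $\Omega\in(0,1]$ with $2\sqrt\Omega\,\Lambda\max_i|r_i|\le\ell$;
- $K_2=k_m^{-1/2}(K_0+2+2\zeta_+\Lambda)+K_0+3\ell$.

We will then take $\delta\in(0,1)$ small, and finally $R_0\ge1$ large. Below, $C$ and the constants in $O(\cdot)$ are independent of $\delta$, $R_0$, time and the routes.

The spiral to be followed is

$$u^*(t)=\Omega^{-1/2}R(t)e^{\mathrm i\Omega t}r,\qquad R(t)=R_0e^{\sigma\Omega t}.$$

Put $q_i^*=q_0+u_i^*$ and $F^*=-Lu^*$. By (19),

$$(\dot u_i^*)^\top F_i^*=P_iR^2,\qquad |\dot u_i^*|\le2\sqrt\Omega\,|r_i|R,\qquad |F^*|+|\dot F^*|\le CR.\tag{21}$$

*Part 2: Solutions which follow given routes.* Assign a route to each agent. Translate its geodesic by a fixed $c_i\in2\pi\mathbb Z^2$ satisfying $|c_i-q_i^*(0)|_\infty\le\ell$.

We use Fermi coordinates $(x_i,y_i)$ along this geodesic. Here $x_i$ is arclength and $y_i$ is signed normal distance. They define an immersion of a thin strip, on which the metric is $G_i^2dx_i^2+dy_i^2$ with

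$$G_i=1+\tfrac12\kappa_i(x_i)y_i^2+O(y_i^3),\qquad|\kappa_i-1|\le0.01 .$$

Write $v_i=R\zeta_i\mathbf t_i$, where $\mathbf t_i$ is the $M_i$-unit vector at angle $\theta_i$ to the $x_i$ direction. Let $\mathbf n_i$ be the unit vector at angle $\theta_i+\pi/2$. Introduce the time $s=\int_0^tR$, denote $d/ds$ by a prime, and put $\varepsilon=1/R\le\varepsilon_0:=1/R_0$. The Euler-Lagrange equations become

$$\begin{aligned}x_i'&=\zeta_i\frac{\cos\theta_i}{G_i},&\qquad \theta_i'&=\zeta_i\frac{\partial_yG_i}{G_i}\cos\theta_i+\frac{\varepsilon}{\zeta_i}\,\mathbf n_i^\top\frac{\tau_i}R,\\ y_i'&=\zeta_i\sin\theta_i,&\qquad \zeta_i'&=\varepsilon\Big(\mathbf t_i^\top\frac{\tau_i}R-\sigma\Omega\zeta_i\Big).\end{aligned}\tag{22}$$

We truncate the right-hand sides in two ways. Both truncations will turn out to be inactive.

- Each $\zeta_j$ is replaced by its nearest point $\hat\zeta_j$ in $[\zeta_-,\zeta_+]$.
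- In the term $Lu$, each $u_j-u_j^*$ is replaced by its projection onto the ball of radius $K_2$.

The quantities $G_i,\mathbf t_i,\mathbf n_i$, and the displacement of $q_i$ from the geodesic, are smooth functions of $y_i$, $\theta_i$ and the tangent vector of the geodesic at $x_i$. That vector ranges over the compact unit tangent bundle of the torus. Thus, for small $y_i$ and $\theta_i$, the coefficients of $\varepsilon$ in the truncated system are bounded by $C$ and are $C$-Lipschitz in the state.

Put $y_i^\pm=y_i\pm\theta_i$. Then

$$(y_i^\pm)'=\pm\hat\zeta_i\big[y_i^\pm+(\kappa_i-1)y_i+n_i^\pm\big]+O(\varepsilon),\tag{23}$$

where $n_i^\pm$ is smooth and vanishes to second order at $y_i=\theta_i=0$.

Consider the box $|y_i^\pm|\le\delta$. For small $\delta$, and then small $\varepsilon_0$, the flow points strictly outwards on the faces $|y_i^+|=\delta$ and strictly inwards on the faces $|y_i^-|=\delta$. Inside the box, $\zeta_-/2\le x_i'\le2\zeta_+$.

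Start with $x_i=0$, $y_i^-=0$, $\zeta_i=1$ and $y^+\in[-\delta,\delta]^n$. We apply Ważewski's retract argument [21]. Suppose that every such solution reaches $|y^+|_\infty=\delta$. By transversality, the first time at which it does so depends continuously on the initial value. The value of $y^+$ at that time defines a retraction of the cube onto its boundary, which is impossible.

Hence, for every choice of routes, some solution with these initial data stays in the box for all $s\ge0$. We call it a *guided solution*.

*Part 3: Later route entries barely affect earlier progress.* Consider two guided solutions, and mark the second with bars. Suppose that the two routes of agent $i$ agree in their first $k_i$ entries. Suppose also that $\bar x_i(S)\le\chi^i_{k_i}$ for all $i$, where $\chi^i_k$ are the marks of agent $i$. We claim that

$$|x_i(S)-\bar x_i(S)|\le1\quad\text{for all }i.\tag{24}$$

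Let $\lambda=\zeta_-/4$, and define $\|f\|_S=\max_{0\le s\le S}e^{\lambda(S-s)}|f(s)|$. Write $\Delta$ for the difference between the two solutions. Let $\Sigma$ be the largest of the norms $\|\Delta x_i\|_S$, $\|\Delta y_i^\pm\|_S$ and $\|\Delta\zeta_i\|_S$.

For $s\le S$ we have $\chi^i_{k_i}-\bar x_i(s)\ge2\lambda(S-s)$. By Lemma 6(c), the two geodesics and their tangents at $\bar x_i(s)$ differ by at most $K_0e^{-\lambda(S-s)}$. Subtract the two systems, changing first the state and then the routes. With $Q=(\delta+\varepsilon_0)(\Sigma+1)$, this gives

$$\begin{aligned}\|\Delta\zeta_i'\|_S&\le CQ,\\ \|\Delta x_i'\|_S&\le2\|\Delta\zeta_i\|_S+CQ,\\ |(\Delta y_i^\pm)'\mp\hat\zeta_i\Delta y_i^\pm|&\le\hat\zeta_i\,(0.01\Sigma+CQ)\,e^{-\lambda(S-s)}.\end{aligned}$$

The differences $\Delta\zeta_i$, $\Delta x_i$ and $\Delta y_i^-$ vanish at $s=0$, and we integrate their equations forwards. We integrate the equation for $\Delta y_i^+$ backwards from $|\Delta y_i^+(S)|\le2\delta$. Since $\hat\zeta_i\ge2\lambda$,

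$$\|\Delta\zeta_i\|_S+\|\Delta x_i\|_S\le CQ,\qquad \|\Delta y_i^\pm\|_S\le2\delta+0.02\Sigma+CQ .$$

Thus $\Sigma\le2\delta+0.02\Sigma+C(\delta+\varepsilon_0)(\Sigma+1)$. For small $\delta$ and $\varepsilon_0$, chosen independently of $S$, this gives $\Sigma\le1$ and proves (24).

*Part 4: Choice of the routes.* In this part, signals are regarded as functions of $s$. Put $S_m=m\Lambda$ and $p_i(k)=c_i+\ell(d^i_1+\dots+d^i_k)$. By (21) and the choice of $\Omega$, the target $q_i^*$ moves by at most $\ell$ during $[S_m,S_{m+1}]$.

We construct successively longer route prefixes, of lengths $k_i(m)$, such that

$$|p_i(k_i(m))-q_i^*(S_m)|_\infty\le\ell,\qquad |x_i(S_m)-\chi^i_{k_i(m)}|\le K_0+1.\tag{25}$$

The second inequality is required for every guided solution whose routes extend these prefixes. For $m=0$, take the empty prefixes.

Given the prefixes at stage $m$, append one entry to each so that $p_i(k_i(m)+1)$ is within $\ell$ of $q_i^*(S_{m+1})$ in the maximum norm. Complete the routes with zeros, and take a guided solution for them, marked with bars. Let $k_i(m+1)$ be the least $k$ with $\chi^i_k\ge\bar x_i(S_{m+1})$, and retain the first $k_i(m+1)$ entries. We have

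$$\bar x_i(S_{m+1})\ge\bar x_i(S_m)+\zeta_-\Lambda/2>\chi^i_{k_i(m)},$$

so $k_i(m+1)>k_i(m)$. This gives the first inequality in (25) at stage $m+1$. The second follows from (24) and the bound $K_0$ on the gaps between marks.

The prefixes determine infinite routes. Fix a guided solution for them. It satisfies (25) for all $m$, so on $[S_m,S_{m+1}]$,

$$|x_i-\chi^i_{k_i(m)}|\le K_0+1+2\zeta_+\Lambda .$$

Together with $|y_i|\le1$, Lemma 6(b) and (25), this gives

$$|u_i-u_i^*|\le K_2\quad\text{for all time}.\tag{26}$$

The position truncation is therefore inactive.

*Part 5: The agents do not slow down.* Until some $\zeta_i$ first reaches $\zeta_-$ or $\zeta_+$, the guided solution solves the true closed-loop equations. On this interval put $\eta=u-u^*$, so that $\tau=F^*-L\eta-Bv$. By (6), (21) and (26),

$$\begin{aligned}\frac d{dt}\big(E_i-\eta_i^\top F_i^*\big)&=P_iR^2-v_i^\top(Bv)_i-v_i^\top(L\eta)_i-\eta_i^\top\dot F_i^*\\&=P_iR^2-v_i^\top(Bv)_i+O(R).\end{aligned}$$

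Let $Y_i=2(E_i-\eta_i^\top F_i^*)/R^2$. Then

$$Y_i=\zeta_i^2+O(\varepsilon_0),\qquad \tfrac12\dot Y_i=P_i-\frac{v_i^\top(Bv)_i}{R^2}-\sigma\Omega\zeta_i^2+O(\varepsilon_0).\tag{27}$$

Take $R_0$ large. Initially $\sum_i\pi_iY_i<\Xi$. If this sum reached $\Xi$, then (20) and (27) would give

$$\tfrac12\sum_i\pi_i\dot Y_i\le\sum_i\pi_iP_i-c_B\Xi+O(\varepsilon_0)<0 .$$

So the sum stays below $\Xi$, and no $\zeta_i$ reaches $\zeta_+$.

Initially $Y_i>4\zeta_-^2$. If $Y_i$ reached $4\zeta_-^2$, we would have $\zeta_i\le3\zeta_-$, and hence

$$\tfrac12\dot Y_i\ge P_i-3C_B\zeta_+\zeta_--9\zeta_-^2+O(\varepsilon_0)>0 .$$

So $Y_i$ stays above $4\zeta_-^2$, and no $\zeta_i$ reaches $\zeta_-$.

Both truncations are therefore inactive for all time, and we have a true solution satisfying (26). By (19), $r_i\ne0$ for every $i$. Consequently, for every agent in the component,

$$|q_i(t)-q_0|\ge\Omega^{-1/2}R_0|r_i|\,e^{\sigma\Omega t}-K_2 .$$

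This completes the proof. ∎
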